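\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sat}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}

\title{Event-Triggered Prescribed-Time Control of Euler--Lagrange Systems:\\ A Short Stability Proof under a Saturation-Ratio Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the stability theorem of Kashyap, Karnan, Jagtap and Keshavan for event-triggered barrier control of Euler--Lagrange systems. Like the original proof, it uses a positive lower bound on the ratio of saturated to commanded torque. One algebraic inequality then replaces the whole Lyapunov analysis and gives the same tracking bound, for all time unless the events accumulate, which periodic monitoring excludes. The original proof treats the ratio bound as automatic. It is not, and the theorem is false without a condition on the actuators. We therefore also derive the ratio bound, for arbitrary admissible gains and bounded initial errors, when the torque limits exceed an explicit level and the monitoring period is below an explicit value. The state limits hold if the planned motion keeps a stated distance from them.
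\end{abstract}

\section{Introduction}
A tracking controller for an Euler--Lagrange (EL) system is often required to reach a given accuracy by a given time, with bounded torque and few transmissions. The study \cite{source} addresses this task with a saturated barrier law under periodic event-triggered control (PETC). Its main result, \cite[Theorem 3.1]{source}, asserts local prescribed-time prescribed-bound (PTPB) stability. The proof, which is the only one we know of, differentiates a composite Lyapunov function, cancels the Coriolis term by skew-symmetry, and dominates a lumped uncertainty and the triggering error. For the state limits and for feasibility, that study refers to \cite{csk}.

The proof in \cite{source} also uses a constant $r>0$ that bounds the saturation ratio from below at all times, justified by the density of the real numbers. Density provides such a number at each instant, but not a uniform one. Section~\ref{sec:results} shows that no repair can give the theorem exactly as printed. The existence of $r$ must therefore be read as a hypothesis. Our main observation is that this hypothesis already bounds the barrier gain, so that no Lyapunov function is needed.

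The closest methods come from funnel and prescribed performance control \cite{irs,br}, from which we take the practice of working on a maximal solution and keeping it away from the barrier. Feasibility conditions for saturated inputs appear in \cite{hir} and, for EL systems with a different controller, in \cite{das}. The study \cite{berger} gives conditions under which a sufficiently high saturation level is never reached. For held inputs, \cite{lanza} obtains explicit input and sampling bounds by treating small and large sampled errors separately. The study \cite{schaa}, which has identity input gain, an absolute threshold and an auxiliary state, uses the trigger to bound the command during a hold. Our second theorem borrows these ideas. Finally, the estimate $\norm{\text{command}}\le\norm{\text{limit}}/r$ occurs in \cite[Remark 2]{kk}, where it bounds a filtering error within a Lyapunov proof for another controller.

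\begin{table}[ht]
\centering
\caption{Ingredients of the proofs.}\label{tab:compare}
\begin{tabular}{lccccc}
\toprule
 & Lyapunov & Skew- & Uncertainty & Trigger & Ratio\\
Proof & function & symmetry & bound & estimate & bound $r$\\
\midrule
\cite[Theorem 3.1]{source} & yes & yes & yes & yes & asserted\\
Theorem~\ref{thm:main} below & no & no & no & no & assumed\\
Theorem~\ref{thm:feas} below & no & no & yes & yes & derived from \eqref{eq:feas}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the arguments. This article makes two contributions.
\begin{enumerate}
\item Under the ratio bound used in \cite{source}, and for solutions whose events do not accumulate, the stability theorem is proved in a few lines. The controller, the range of gains, the settling time and the error bound are unchanged, and saturation may be active.
\item The ratio bound is derived from an explicit sufficient condition on the torque limits and the monitoring period. For periodic monitoring, this gives the theorem with no assumption on the trajectory.
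\end{enumerate}
Section~\ref{sec:method} describes the closed loop and Section~\ref{sec:stab} contains the two proofs. Section~\ref{sec:results} gives the counterexamples, and Section~\ref{sec:conc} concludes.

\subsubsection*{Notation}
The symbol $\norm{\cdot}$ is the Euclidean or induced norm, and $\preceq$, $\prec$ compare vectors entrywise. The identity matrix is $I_n$, and $\mathbf 1$ is a vector of ones. Differential relations hold almost everywhere.

\section{Methodology}\label{sec:method}
The plant and the controller in this section are those of \cite{source}.

\subsection{Problem Statement}
The position $q\in\R^n$ obeys
\begin{equation}\label{eq:plant}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u(t).
\end{equation}
The state limits are $\ul q\preceq q\preceq\ol q$ and $\ul\nu\preceq\dot q\preceq\ol\nu$. The input limits are $\ul u\preceq u\preceq\ol u$, with $\ul u\prec0\prec\ol u$. Let $U$ be the largest norm of an admissible input. So that solutions exist, we take $M,C,G,F$ continuous and $d$ measurable. The controller knows none of them.

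\begin{property}\label{prop:bounds}
The matrix $M$ is symmetric, and for some positive constants,
\[
\ul mI_n\le M\le\ol mI_n,\qquad \norm C\le\ol c\norm{\dot q},\qquad \norm G\le\ol g,\qquad \norm F\le\ol f\norm{\dot q}.
\]
\end{property}

\begin{assumption}\label{ass:signals}
The disturbance satisfies $\norm d\le\ol d$. The reference $q_r$ respects the state limits, with $\norm{\dot q_r}\le\ol q_{r_1}$ and $\norm{\ddot q_r}\le\ol q_{r_2}$.
\end{assumption}

\begin{definition}[\cite{source}]
Let $e=q-q_r$. The closed loop is \emph{locally PTPB stable} with time $T$ and bound $\epsilon$ if every solution with $(e(0),\dot e(0))$ in some neighbourhood $\mathcal C$ of zero exists for all $t\ge0$ and satisfies $\norm{(e(t),\dot e(t))}\le\epsilon$ for $t\ge T$.
\end{definition}

\subsection{The Adaptive PETC Law}
With $\theta=\min\{t/T,1\}$, define the time-base generators and the planned motion by
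\begin{gather*}
p_1=1-10\theta^3+15\theta^4-6\theta^5,\qquad p_2=T(\theta-6\theta^3+8\theta^4-3\theta^5),\\
z=q_r+p_1e(0)+p_2\dot e(0).
\end{gather*}
Both $p_1$ and $p_2$ are $C^2$. The motion $z$ starts with the position and velocity of the plant, and equals $q_r$ for $t\ge T$. Put
\[
\varepsilon=q-z,\qquad \xi=\dot\varepsilon+\K\varepsilon,
\]
where $\K$ is positive diagonal with smallest entry $\ul\K$ and largest entry $\ol\K$. Thus $\varepsilon(0)=\xi(0)=0$. On the domain $\norm\xi<\omega$, the command is
\begin{equation}\label{eq:law}
\begin{gathered}
\tau_c=-\bigl(\Upsilon+\norm J\norm\chi\bigr)\frac{\rho\,\xi}{\omega-\norm\xi},\qquad
\Upsilon=4\max\{1,\norm\varepsilon,\norm{\dot\varepsilon},\norm\varepsilon\norm{\dot\varepsilon}\},\\
\dot\chi=-\gamma_1\chi+\gamma_1\gamma_2J\xi,\qquad\chi(0)=0.
\end{gathered}
\end{equation}
Here $J=[-I_n,I_n]^\top$, $\rho,\omega,\gamma_1>0$ and $0<\gamma_2\le\norm J^{-1}$. Clipping each entry of $\tau_c$ to its limits gives $u_c=\Sat(\tau_c)\tau_c$. The entries of the diagonal matrix $\Sat$ are the \emph{saturation ratios}. They lie in $(0,1]$ and equal $1$ where no clipping occurs.

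Let $\alpha,\beta_0\in(0,1)$ and $\beta(t)=\beta_0\max\{T-t,0\}$. The trigger is checked on $\mathcal T_h=\{0,h,2h,\dots\}$. Starting from $t_0=0$, and with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:trigger}
\begin{aligned}
u(t)&=u_c(t_k),\qquad t_k\le t<t_{k+1},\\
t_{k+1}&=\inf\{t\in\mathcal T_h:\ t>t_k,\ \norm{u_c(t)-u_c(t_k)}\ge\alpha\norm{u_c(t_k)}+\beta(t)\}.
\end{aligned}
\end{equation}
We also allow $h=0$, with $\mathcal T_0=[0,\infty)$. This covers both the periodic rule (9) and the continuously enforced rule (10) of \cite{source}.

A solution is built one hold at a time in the domain $\norm\xi<\omega$, and $[0,t^*)$ denotes its maximal interval. It is \emph{Zeno} if the sequence $(t_k)$ is infinite and bounded, which is impossible for $h>0$. The only external result we use is the continuation theorem \cite[\S10]{walter}. It says that a differential equation on an open domain, with right-hand side continuous in the state, measurable in time and locally bounded, has maximal solutions, and that the forward graph of such a solution lies in no compact subset of the domain.

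\section{Stability Analysis}\label{sec:stab}
Set
\[
\epsilon_0=\omega/\ul\K,\qquad \epsilon_1=\omega(1+\ol\K/\ul\K),\qquad \epsilon=(\epsilon_0^2+\epsilon_1^2)^{1/2}.
\]
This $\epsilon$ is the bound of \cite[Theorem 3.1]{source}, with its unmatched parenthesis restored according to equation (17) there. The ratio bound used in that proof is
\begin{equation}\label{eq:ratio}
\lambda_{\min}\bigl(\Sat(\tau_c(t))\bigr)\ge r\quad\text{for some } r>0 \text{ and all } t\in[0,t^*).
\end{equation}

\begin{theorem}\label{thm:main}
Under Property~\ref{prop:bounds} and Assumption~\ref{ass:signals}, every maximal solution of \eqref{eq:plant}--\eqref{eq:trigger}, with any $h\ge0$, has the following properties.
\begin{enumerate}
\item[(i)] The input limits hold, and $\norm{(e(t),\dot e(t))}<\epsilon$ for $T\le t<t^*$. The state limits hold whenever $z$ and $\dot z$ satisfy them with margins $\epsilon_0$ and $\epsilon_1$, respectively.
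\item[(ii)] If \eqref{eq:ratio} holds, then $\norm\xi\le a\omega$ with $a=U/(U+4r\rho)<1$. In this case $t^*=\infty$, unless $h=0$ and the solution is Zeno.
\end{enumerate}
Hence the closed loop is locally PTPB stable with time $T$ and bound $\epsilon$, provided that the solutions starting near zero error satisfy \eqref{eq:ratio} and are not Zeno.
\end{theorem}

\begin{proof}
The input is a held value of $u_c$, so it is admissible. On $[0,t^*)$ we have $\norm\xi<\omega$. Both $\varepsilon$ and $\chi$ are stable linear filters of $\xi$ that start at zero, so variation of constants gives
\begin{equation}\label{eq:filters}
\norm\varepsilon\le\omega\int_0^t\mathrm e^{-\ul\K s}\,ds<\epsilon_0,\qquad
\norm{\dot\varepsilon}=\norm{\xi-\K\varepsilon}<\epsilon_1,\qquad
\norm\chi\le\gamma_2\norm J\omega\le\omega.
\end{equation}
Since $q=z+\varepsilon$, and $z=q_r$ for $t\ge T$, this proves (i).

Under \eqref{eq:ratio}, the bound $\Upsilon\ge4$ gives
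\begin{equation}\label{eq:key}
U\ \ge\ \norm{\Sat\tau_c}\ \ge\ r\norm{\tau_c}\ \ge\ \frac{4r\rho\norm\xi}{\omega-\norm\xi},
\end{equation}
which rearranges to $\norm\xi\le a\omega$. If $t^*<\infty$ and the solution is not Zeno, there is a last hold $[t_k,t^*)$. On it, \eqref{eq:filters} and $\norm\xi\le a\omega$ confine $(t,q,\dot q,\chi)$ to a compact subset of the domain. This contradicts the continuation theorem.
\end{proof}

\begin{remark}
With $U$ as the bound on $\norm u$, the Lyapunov analysis of \cite{source} aims at $\norm\xi<a'\omega$ in its equation (16). There $a'\ge(U+T+4\ol\delta)/(U+T+4\ol\delta+4r\rho)$, where $\ol\delta>0$ is an uncertainty constant. Since $a<a'$, inequality \eqref{eq:key} gives that estimate, and with it the gain bound of \cite[Remark 3.2]{source}. In particular, under \eqref{eq:ratio} the solution never enters the region in which that Lyapunov function is shown to decrease.
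\end{remark}

\begin{remark}\label{rem:exact}
No non-Zeno solution for which the conclusion is true is out of reach of this argument. To show $t^*=\infty$, it needs a ratio bound only on bounded subintervals of $[0,t^*)$. Conversely, every global solution has such bounds, because $\lambda_{\min}(\Sat(\tau_c(t)))$ is continuous and positive.

The Zeno exception comes from the rule itself. For $h=0$, the system $\ddot q=u$ resting at $q_r=0$ triggers without pause from time $T$ on; see \cite{bh} for related phenomena. Estimates \eqref{eq:filters} and \eqref{eq:key} do not involve the event times, so they also apply to any continuation within the domain past an accumulation of events.
\end{remark}

\subsection{Analysis of the Torque Limits and the Monitoring Period}
Theorem~\ref{thm:main} completes the replacement of the stability proof in \cite{source}. However, \eqref{eq:ratio} is a condition on the trajectory and cannot be checked in advance. We now derive it from the data.

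Fix any $R_0>0$ and let $\norm{(e(0),\dot e(0))}\le R_0$. Then $\norm{\dot z}\le z_1$ and $\norm{\ddot z}\le z_2$, where
$z_j=\ol q_{r_j}+R_0\max_t(|p_1^{(j)}|+|p_2^{(j)}|)$. By \eqref{eq:plant},
\begin{equation}\label{eq:xi}
M\dot\xi=u+\delta,\qquad \delta=M(\K\dot\varepsilon-\ddot z)-C\dot q-G-F-d.
\end{equation}
By \eqref{eq:filters}, which does not depend on \eqref{eq:ratio}, we have on $[0,t^*)$
\begin{align*}
\norm\delta&\le D:=\ol m(\ol\K\epsilon_1+z_2)+\ol c(z_1+\epsilon_1)^2+\ol f(z_1+\epsilon_1)+\ol g+\ol d,\\
4\le\Upsilon+\norm J\norm\chi&\le\Gamma:=4\max\{1,\epsilon_0,\epsilon_1,\epsilon_0\epsilon_1\}+\sqrt2\,\omega.
\end{align*}
Define
\[
\mu=\frac{\ul m}{2\ol m},\qquad
A=\max\Bigl\{\frac{2D}\mu,\ \frac{4\rho\Gamma/\mu^2+\beta_0T}{1-\alpha}\Bigr\},\qquad
\lambda=\frac\rho{3A}.
\]
These constants satisfy $A>\beta_0T$ and $\lambda\le\mu^2/4\le1/16$.

\begin{theorem}\label{thm:feas}
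Let Property~\ref{prop:bounds} and Assumption~\ref{ass:signals} hold, and suppose that
\begin{equation}\label{eq:feas}
\min_i\min\{\ol u_i,-\ul u_i\}\ge u^*:=3\Gamma A,\qquad
0\le h\le h^*:=\frac{\ul m\lambda\omega}{u^*+D}.
\end{equation}
Then every maximal solution with $\norm{(e(0),\dot e(0))}\le R_0$ satisfies \eqref{eq:ratio} with $r=1$. For $0<h\le h^*$, the closed loop is therefore locally PTPB stable with time $T$ and bound $\epsilon$, and $\mathcal C$ contains the ball of radius $R_0$.
\end{theorem}

\begin{proof}
Let $y=1-\norm\xi/\omega$ be the relative distance to the barrier. Then $y(0)=1$, and \eqref{eq:law} gives
\begin{equation}\label{eq:gap}
4\rho(1-y)/y\le\norm{\tau_c}\le\rho\Gamma/y.
\end{equation}
While $y\ge\lambda$, we have $\norm{\tau_c}\le u^*$ and nothing is clipped. It suffices to show that $y$ never reaches $\lambda$.

Suppose that it first does so at $\bar t<t^*$. Choose $k$ with $t_k<\bar t\le t_{k+1}$, and let $w=\tau_c(t_k)$ be the held input. On $[t_k,\bar t]$, equation \eqref{eq:xi} gives $|\dot y|\le\lambda/h^*$. Hence every $s\in[t_k,\bar t]$ has a companion $s'\in[t_k,s]$ with
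\begin{equation}\label{eq:check}
|y(s')-y(s)|\le\lambda,\qquad \norm{\tau_c(s')-w}\le\alpha\norm w+\beta_0T.
\end{equation}
Indeed, if $h=0$ or $s=t_k$, take $s'=s$ and use continuity at $\bar t$. Otherwise take the last monitoring instant strictly before $s$.

\emph{The held input is large.} The companion of $\bar t$ has $y(s')\le2\lambda\le1/2$. By \eqref{eq:gap} and \eqref{eq:check},
\[
3A=\rho/\lambda\le\norm{\tau_c(s')}<2\norm w+A,\qquad\text{so}\qquad\norm w>A.
\]

\emph{A large held input moves $\xi$ inward.} On $[t_k,\bar t]$, equation \eqref{eq:xi} gives $\norm{\dot\xi}\ge(\norm w-D)/\ol m$. Using $2\mu\le1$ and $\mu\norm w\ge2D$, we obtain
\[
w^\top\dot\xi=\dot\xi^\top M\dot\xi-\delta^\top\dot\xi
\ge(\ul m\norm{\dot\xi}-D)\norm{\dot\xi}
\ge(2\mu\norm w-2D)\norm{\dot\xi}
\ge\mu\norm w\norm{\dot\xi}.
\]
Put $R=\norm{\xi(t_k)}$ and $\ell(s)=\int_{t_k}^s\norm{\dot\xi}\,dt$. Since $w$ is a negative multiple of $\xi(t_k)$, the last display says that $\xi(t_k)^\top\dot\xi\le-\mu R\norm{\dot\xi}$. Expanding the square of $\xi(s)=\xi(t_k)+\int_{t_k}^s\dot\xi\,dt$ therefore gives
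\[
\norm{\xi(s)}^2\le R^2-2\mu R\,\ell(s)+\ell(s)^2.
\]
As $\norm{\xi(\bar t)}>R$, we must have $\ell(\bar t)>2\mu R$. So $\ell(s)=\mu R$ at some $s\in[t_k,\bar t]$. There $\norm{\xi(s)}\le\sqrt{1-\mu^2}\,\omega$, and hence $y(s)\ge\mu^2/2$.

\emph{The trigger would have fired.} The companion of this $s$ has $y(s')\ge\mu^2/4$. By \eqref{eq:check} and \eqref{eq:gap},
\[
(1-\alpha)\norm w\le\norm{\tau_c(s')}+\beta_0T\le4\rho\Gamma/\mu^2+\beta_0T\le(1-\alpha)A.
\]
This contradicts $\norm w>A$. Thus $\Sat=I_n$ on $[0,t^*)$, and Theorem~\ref{thm:main} gives the last assertion.
\end{proof}

\begin{remark}
The numbers $u^*$ and $h^*$ depend on neither the torque limits nor the trajectory. Thus \eqref{eq:feas} can be met for all admissible gains, including every $\alpha\in(0,1)$. The condition is conservative. It keeps the actuators unsaturated, and $u^*>768\rho$ exceeds the limits used in the tests of \cite{source}. For motions with active saturation we offer only Theorem~\ref{thm:main}.
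\end{remark}

\section{Results and Discussion}\label{sec:results}
The following examples show why the statement in \cite{source} has to be qualified. They use the scalar plant $\ddot q+d=u$. This plant has all the properties required there, including skew-symmetry of $\dot M-2C$.

\subsection{A Condition on the Actuators Is Necessary}
Let $|u|\le1$, $d=-2$ and $q_r=0$. Every admissible input gives $\ddot q\ge1$, so $\dot e\to\infty$ from every initial state. No controller achieves PTPB stability, although all the stated assumptions on the dynamics, the disturbance and the reference hold.

The failure does not require a disturbance or a breach of the state limits. Let $|u|\le1$, $d=0$ and $q_r=(2\epsilon/N)\sin Nt$ with $N>\pi/(2\epsilon)$, and take the state limits as wide as desired. Between consecutive extrema, $\dot q_r$ changes by $4\epsilon$, while $\dot q$ changes by at most $\pi/N<2\epsilon$. Hence $|\dot e|>\epsilon$ at arbitrarily late times.

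In both examples, Theorem~\ref{thm:main} shows that \eqref{eq:ratio} fails for every non-Zeno solution.

\subsection{The State Limits Need a Margin}
Let $d=-2$, $q_r=0$ and $q(0)=\dot q(0)=0$, with any input limits. The first held input is zero, so $q(s)=s^2$ for some small $s>0$. The law \eqref{eq:law}--\eqref{eq:trigger} does not contain $\ol q$. Choosing $0<\ol q<s^2$ therefore gives an admissible reference and a violated position limit. Some margin, such as the one in Theorem~\ref{thm:main}(i), is needed.

In \cite{source}, the state limits are encoded as an inequality $J\xi\preceq\psi$, and a slack vector $\Phi$ is introduced through $\chi=J\xi+\Phi-\psi+\sigma\mathbf 1$ with $\sigma=\omega$. If $\Phi\succeq0$, as is presupposed there, then \eqref{eq:filters} gives the encoded inequality at once:
\[
J\xi-\psi=\chi-\omega\mathbf 1-\Phi\preceq0.
\]
However, $\chi$ is already determined by \eqref{eq:law}, so the sign of $\Phi$ is a further assumption on the trajectory.

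\section{Conclusion}\label{sec:conc}
Given the saturation-ratio bound on which the original proof relies, and no accumulation of events, the PTPB theorem of \cite{source} follows from the filter estimates \eqref{eq:filters} and the single inequality \eqref{eq:key}. Without a condition on the actuators, the theorem is false. Under the explicit condition \eqref{eq:feas} with $h>0$, it holds with no assumption on the trajectory. A less conservative test that allows active saturation remains to be found for this controller.

\begin{thebibliography}{99}
\bibitem{source} C.~S. Kashyap, A.~Karnan, P.~Jagtap, and J.~Keshavan, ``Periodic event-triggered prescribed time control of Euler--Lagrange systems under state and input constraints,'' arXiv:2510.02769, 2025.

\bibitem{csk} C.~S. Kashyap, P.~Jagtap, and J.~Keshavan, ``Tracking control of Euler--Lagrangian systems with prescribed state, input, and temporal constraints,'' arXiv:2503.01866, 2025 (as cited in \cite{source}).

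\bibitem{irs} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol.~7, pp.~471--493, 2002.

\bibitem{br} C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, no.~4, pp.~1217--1226, 2014.

\bibitem{hir} N.~Hopfe, A.~Ilchmann, and E.~P. Ryan, ``Funnel control with saturation: Linear MIMO systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~2, pp.~532--538, 2010.

\bibitem{das} R.~Das and P.~Jagtap, ``Prescribed performance control of unknown Euler--Lagrange systems under input constraints,'' arXiv:2507.01426, 2025.

\bibitem{berger} T.~Berger, ``Input-constrained funnel control of nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~69, no.~8, pp.~5368--5382, 2024.

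\bibitem{lanza} L.~Lanza, D.~Dennst\"adt, K.~Worthmann, P.~Schmitz, G.~D. \c{S}en, S.~Trenn, and M.~Schaller, ``Sampled-data funnel control and its use for safe continual learning,'' \emph{Systems \& Control Letters}, vol.~192, 105892, 2024.

\bibitem{schaa} J.~Schaa and T.~Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.

\bibitem{kk} C.~S. Kashyap and J.~Keshavan, ``Derivative-free generalized multivariable super-twisting control for constrained Euler--Lagrange systems,'' arXiv:2609.34379, 2026.

\bibitem{walter} W.~Walter, \emph{Ordinary Differential Equations}. New York: Springer, 1998.

\bibitem{bh} D.~P. Borgers and W.~P.~M.~H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~10, pp.~2644--2656, 2014.
\end{thebibliography}
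\end{document}
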